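\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf{1}}

\title{The Price of Unknown Distribution Shift\\ for Learning Rate Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well SGD can follow a changing data distribution when only its learning rate is controlled. The rate may be any function of the observed iterates, gradients and losses. Consider $T$ steps during which the optimal model travels a distance $P$. For convex Lipschitz losses, every schedule is matched in worst-case regret by one constant learning rate, for all $P$ at once and up to a constant factor. This remains true with adaptive heavy-ball momentum. For strongly convex losses, we give a simple schedule that attains the minimax regret $O(\log T+T^{1/3}P^{2/3})$ when $P$ is known. When $P$ is unknown, the best schedule exceeds the minimax regret by a factor $\Theta(T^{1/6})$ for convex losses and $\Theta((T/\log T)^{1/4})$ for strongly convex losses. Smoothness lowers these factors to $T^{1/10}$ and to the cube root of the condition number, and we prove lower bounds that match up to a logarithm. General first-order methods lose only a constant factor, so the cost is specific to learning rate schedules.
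\end{abstract}

\section{Introduction}

A model trained on a data stream must average out noise and also keep up with changes in the data. In stochastic gradient descent (SGD), the learning rate sets the balance between these two tasks. \citet{FJMW} studied how to schedule it when the optimal model moves by $\gamma_t$ at step $t$, and found that larger shifts call for larger rates. Their schedules take the shifts $\gamma_t$ as input. For unknown shifts they suggest, without a guarantee, an estimate based on the movement of the iterates.

Can a schedule infer the amount of shift from the training run itself? There are reasons to expect so. For a fixed distribution, several rules nearly match the best tuned learning rate \citep{DoG,DM}. Under shift, an ensemble of gradient descent runs attains the optimal regret without being told the shift \citep{ZLZ}. One might hope that a single run with a good enough schedule does the same.

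We show that in general it cannot, and we compute how much it loses. Call the \emph{price} of a learner the largest ratio, over all values of the total shift $P=\sum_t\gamma_t$, between its worst-case regret and the minimax regret for known $P$. Table~\ref{tab} gives the smallest price of any schedule. Our contributions are the following.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & Minimax regret & Price, Lipschitz losses & Price, smooth losses\\
\midrule
Convex & $\sqrt{T(1+P)}$ & $T^{1/6}$ & $T^{1/10}$\\
Strongly convex & $\log T+T^{1/3}P^{2/3}$ & $(T/\log T)^{1/4}$ & $\kappa^{1/3}$\\
\bottomrule
\end{tabular}
\caption{The optimal price of a learning rate schedule, with $\kappa$ the condition number. The Lipschitz entries are tight up to constants. The smooth entries are for fixed smoothness and large $T$, and each is tight up to its own logarithm. See Theorem~\ref{thm:main} for the full statement.}
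\label{tab}
\end{table}

\paragraph{Lipschitz losses.}
We characterize, up to constants, the achievable dependence of the regret on $P$. The minimax regret is a concave function of $P$. Roughly speaking, a schedule can attain any one tangent line of this curve, and no schedule can do better. In the convex case, regret $O(\sqrt T)$ without shift forces regret $\Omega(T)$ at $P=\sqrt T$, where the minimax regret is $T^{3/4}$. This happens in two dimensions with exact gradients. In the strongly convex case, the tangent lines are attained by a new schedule that decays like $1/t$ and quadruples the rate whenever the iterate leaves a neighborhood of its running average.

\paragraph{Smooth losses.}
Smoothness makes part of the shift detectable. For smooth and strongly convex losses, we give a schedule that does not know $P$ and has regret $O(\log T+\kappa^{1/3}T^{1/3}P^{2/3})$. It is minimax optimal on well-conditioned problems, and the exponent of $\kappa$ cannot be improved. The same method gives the optimal exponent $1/10$ in the convex case.

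\paragraph{Arbitrary comparators.}
When regret is measured against arbitrary comparator sequences, the same trade-off holds even for quadratic losses that are fully revealed before the rate is chosen. Hence no step size rule turns online gradient descent into an algorithm with optimal dynamic regret for all path lengths.

\medskip
Section~\ref{sec:form} defines the problem and states the main theorem. Sections~\ref{sec:lip}, \ref{sec:smooth} and~\ref{sec:arb} treat the three settings above. The longer proofs are in the appendix.

\subsection{Related work}

Many rules set the learning rate from the trajectory, including hypergradient descent \citep{Baydin}, D-Adaptation \citep{DM} and DoG \citep{DoG}. Our lower bounds cover plain SGD run with any rule of this kind, and also the schedules of \citet{FJMW} with their estimated shifts. The use of distance traveled as a signal for the learning rate appears in \citet{Pesme} and \citet{DoG} for a fixed distribution, and our Algorithm~\ref{alg:one} borrows that idea. Our notion of price follows the price of adaptivity of \citet{CH}, which concerns unknown parameters of a fixed problem and applies to all algorithms. Under drift, \citet{CDH} bound the tracking error of tuned SGD, and \citet{SHW} show that momentum can add lag.

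\paragraph{Connections to online optimization.}
\citet{Zink} proved that a constant step size $\eta$ has dynamic regret $O(\eta T+(1+P)/\eta)$ for convex losses. \citet{ZLZ} obtained the optimal $O(\sqrt{T(1+P)})$ for unknown $P$ by averaging runs with different step sizes. We show that Zinkevich's trade-off cannot be improved by adapting the step size of one run. We know of no earlier lower bound that separates all adaptive step size rules from general algorithms in this problem. The lower bounds of \citet{BGZ} and \citet{ZLZ} apply to all algorithms, and the lower bound of \citet{FJMW} is expressed through the realized trajectory.

For strongly convex losses, \citet{YL} obtained $O(\log T+\sqrt{TP})$ with decreasing step sizes. The rate $T^{1/3}P^{2/3}$ is due to \citet{BW19,BW21,BW22}, up to logarithmic and dimension factors. \citet{WangA} and \citet{WangB} recently removed the dimension factors. For general strongly convex losses, all of these optimal methods aggregate many learners. \citet{ZZS} point out that it was unclear how a step size for gradient descent could beat the convex rate, even with $P$ known. Theorem~\ref{thm:alg} answers this for strongly convex losses, with no logarithm in the shift term.

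\subsection{Overview of techniques}

The main lower bounds come from one construction. Nature supplies a gradient that pulls weakly toward a center and pushes strongly at a right angle, so that SGD circles the center. (Orthogonal gradients are a classical device for static regret; see \citealp{ABRT}.) The observations have two explanations. In the first, the optimum stays at the center and only the curvature of the loss changes. In the second, the optimum runs ahead of the iterate. A trigonometric identity shows that, for any step sizes, the iterate can stay near the center only by turning slowly. Low regret under the first explanation therefore makes the optimum in the second move slowly, and yet the learner never catches it.

For the upper bounds, we replace the usual squared-distance potential by one that becomes linear far from a running average of the iterates. Its slope bounds the cost of a unit of shift. For smooth losses we add a doubling test, which works because large gradients then imply large regret.

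\section{Problem formulation: Regret profiles}\label{sec:form}

Fix a horizon $T\ge3$. An \emph{environment} consists of a closed convex set $\Theta\subset\mathbb R^d$, an initial point $\theta_1\in\Theta$, and a strategy for nature. As in \citet{FJMW}, nature is adaptive. At step $t$ it sees the history, including $\theta_t$, and chooses a data distribution with expected loss $f_t:\mathbb R^d\to\mathbb R$. The learner observes a sample loss and a stochastic gradient $g_t$ at $\theta_t$. Let $\cF_t$ contain everything determined before this sample is drawn, and put $\bar g_t=\E[g_t\mid\cF_t]$.

A general first-order learner may now move to any point of $\Theta$. A \emph{schedule} must use the update
\[
\theta_{t+1}=\Pi_\Theta(\theta_t-\eta_tg_t),
\]
where $\eta_t\ge0$ is any function, possibly randomized, of the iterates, gradients and sample losses up to and including step $t$.

\begin{assumption}\label{ass}
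The set $\Theta$ has diameter at most $2$, and at every step:
\begin{itemize}
\item[(i)] $\|g_t\|\le3$ and $\bar g_t\in\partial f_t(\theta_t)$;
\item[(ii)] $f_t$ is $\mu$-strongly convex, is $3$-Lipschitz on $\Theta$, and has a global minimizer $\theta_t^*\in\Theta$;
\item[(iii)] $\nabla f_t$ is $L$-Lipschitz, where $L=\infty$ means that no smoothness is required.
\end{itemize}
\end{assumption}

The numbers $2$ and $3$ fix the units of length and loss. We study the \emph{convex case} $\mu=0$ and the \emph{strongly convex case} $\mu=1/2$, with $L\in[3,\infty]$ and, in the second case, $\kappa=L/\mu$. The learner knows $T$, $\mu$ and $L$. The letters $c$ and $C$ denote positive absolute constants. No bound depends on $d$.

The regret is $\Reg(T)=\sum_{t=1}^T\bigl(f_t(\theta_t)-f_t(\theta_t^*)\bigr)$. The path length of a sequence $u$ is $P(u)=\sum_t\|u_{t+1}-u_t\|$, and the \emph{shift} of an environment is $P(\theta^*)$. Define
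\[
R^*(P)=\begin{cases}\sqrt{T(1+P)}&\mu=0,\\ \log T+T^{1/3}P^{2/3}&\mu=1/2,\end{cases}
\qquad
\lambda(R)=\begin{cases}T/R&\mu=0,\\ \sqrt{T/R}&\mu=1/2.\end{cases}
\]
These definitions give
\begin{equation}\label{eq:tangent}
\lambda(R)P\le R\qquad\text{whenever }R\ge R^*(P).
\end{equation}

\begin{definition}[Profile and price]
The \emph{regret profile} $\cR(P)$ of a learner is the supremum of $\E[\Reg(T)]$ over environments that satisfy Assumption~\ref{ass} and have shift at most $P$ almost surely. Its \emph{price} is the smallest $F\ge1$ such that $\cR(P)\le FR^*(P)$ for all $P\ge0$.
\end{definition}

The shift never exceeds $2T$. For $P\le2T$, every learner has $\cR(P)\ge cR^*(P)$ by a standard argument (Lemma~\ref{lem:minimax}). Corollary~\ref{cor:line} shows that a schedule tuned to $P$ attains this bound. So the price measures only the cost of not knowing $P$.

\begin{theorem}[Main theorem]\label{thm:main}
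Let
\[
Q=\begin{cases}\min\{(L^2T)^{1/10},\ T^{1/6}\}&\text{in the convex case},\\[2pt]
\min\{\kappa^{1/3},\ (T/\log T)^{1/4}\}&\text{in the strongly convex case}.\end{cases}
\]
Some schedule has price at most $CQ$. Every schedule has price at least $cQ/\log(2Q)$, and at least $cQ$ if $L=\infty$. Some general first-order learner has price at most $C$.
\end{theorem}

This theorem combines Corollary~\ref{cor:price}, Lemma~\ref{lem:shadow}, and Theorems~\ref{thm:smoothUB} and~\ref{thm:smoothLB}.

\section{Lipschitz losses}\label{sec:lip}

\subsection{Upper bound on the total regret}

We work with the observable function
\[
r_t(u)=\ip{g_t}{\theta_t-u}-\frac\mu2\|\theta_t-u\|^2.
\]
By strong convexity,
\begin{equation}\label{eq:sur}
f_t(\theta_t)-f_t(\theta_t^*)\le\E[r_t(\theta_t^*)\mid\cF_t].
\end{equation}

Algorithm~\ref{alg:one} keeps an effective sample size $n_t$ and a running average $y_t$ of the iterates. Noise alone should move the iterate by about $1/\sqrt{n_t}$. If it moves much farther, the schedule divides $n_t$ by four. The average is used only to choose the rate.

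\begin{algorithm}[h]
\caption{Learning rate schedule for strongly convex losses.}\label{alg:one}
\begin{algorithmic}
\STATE \textbf{Input:} curvature $\mu>0$, gradient bound $G$, cap $N\ge1$
\STATE \textbf{Initialization:} $n_1=1$, $y_1=\theta_1$, $\eta_1=2/\mu$
\FOR{$t=2,3,\dots$}
\STATE $(n,y)\gets(n_{t-1},y_{t-1})$
\IF{$\|\theta_t-y\|>8G/(\mu\sqrt n)$}
\STATE $n_t\gets n/4$, \ $y_t\gets\theta_t$ \hfill(boost)
\ELSIF{$n<N$}
\STATE $n_t\gets n+1$, \ $y_t\gets(ny+\theta_t)/(n+1)$ \hfill(decay)
\ELSE
\STATE $n_t\gets n$, \ $y_t\gets y$ \hfill(hold)
\ENDIF
\STATE $\eta_t\gets2/(\mu n_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We state the guarantee for general $\mu$ and $G$. Its diameter condition holds automatically when some function is both $\mu$-strongly convex and $G$-Lipschitz on $\Theta$.

\begin{theorem}\label{thm:alg}
Let $\Theta$ have diameter at most $2G/\mu$. For every $T\ge1$, all vectors $g_t$ with $\|g_t\|\le G$, and all $u_1,\dots,u_T\in\Theta$, SGD with Algorithm~\ref{alg:one} satisfies
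\[
\sum_{t=1}^Tr_t(u_t)\le\frac{G^2}\mu\Bigl(1+\log T+\frac TN\Bigr)+57\,G\sqrt N\,P(u).
\]
\end{theorem}

For a target $R\ge R^*(0)$, define the schedule $\mathsf S_R$ as follows. In the convex case it is the constant rate $R/T$. In the strongly convex case it is Algorithm~\ref{alg:one} with $G=4$ and $N=\max\{1,T/R\}$.

\begin{corollary}\label{cor:line}
There is an absolute constant $C_0$ such that every run of $\mathsf S_R$ of at most $T$ steps, from any point of $\Theta$ and with $\|g_t\|\le4$, satisfies
\[
\sum_tr_t(u_t)\le C_0\bigl(R+\lambda(R)P(u)\bigr)\qquad\text{for all sequences $u$ in $\Theta$}.
\]
In particular, the target $R=R^*(P)$ gives $\cR(P)\le2C_0R^*(P)$.
\end{corollary}

\begin{proof}
For $\mu=0$, summing the usual one-step inequality gives the bound $2(1+P(u))/\eta+8\eta T$ of \citet{Zink}, and $T/R\le R$. For $\mu=1/2$, apply Theorem~\ref{thm:alg}, using $P(u)\le2T$ if $R>T$. The last claim follows from \eqref{eq:tangent} and \eqref{eq:sur}.
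\end{proof}

The rate must sometimes go up to achieve this. The next statement gives a worst-case form of the advice of \citet{FJMW} to raise the rate under shift.

\begin{proposition}\label{prop:mono}
In the strongly convex case with $L=\infty$, every schedule with $\eta_1\ge\eta_2\ge\cdots$ has $\cR(P)\ge c\sqrt{TP}$ for $1\le P\le T$.
\end{proposition}

\subsection{Lower bound on the total regret}

A \emph{momentum schedule} uses $m_0=0$, $m_t=\beta_tm_{t-1}+g_t$ and $\theta_{t+1}=\Pi_\Theta(\theta_t-\eta_tm_t)$, where both $\beta_t\ge0$ and $\eta_t\ge0$ are chosen from the observations.

The next lemma describes a family of environments that all produce the same trajectory. In it, $\rho_t$ is the distance from the iterate to a center, and $a$ is the strength of the pull toward that center. The sideways gradient has size $b(\rho_t)$, and $\tau$ sets how far the optimum runs ahead. The center retreats when needed to keep $\rho_t\ge\eps_0$.

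\begin{lemma}\label{lem:key}
Fix $a\in(0,1]$, $h\in[a,\infty]$ and $\eps_0\in[0,1/4]$ with $P_0:=a^2\eps_0^3T/2\le1/2$. Let $b(\rho)=\min\{1,h\rho\}$. For every schedule there are random variables
\[
\rho_t\ge\max\{\eps_0,\ (4+a^2T)^{-1/2}\},\qquad t=1,\dots,T,
\]
with the following property. For all $\eps\in(0,1/4]$ and $0\le\tau\le\min\{1/a,\ 1/(4b(\eps))\}$, some environment on the unit ball of $\mathbb R^3$ satisfies Assumption~\ref{ass} with curvature $a/2$ and smoothness $a+2h^2/a$, and has
\begin{align}
P(\theta^*)&\le P_0+40\,\tau\,b(\eps)^2a\eps T,\label{eq:keyP}\\
\E[\Reg(T)]&\ge\frac12\sum_{t=1}^T\E\bigl[a\rho_t^2+\tau\,b(\rho_t)^2\ind\{\rho_t\le\eps\}\bigr].\label{eq:keyR}
\end{align}
If $h=\infty$ and $\eps_0=0$, the same holds on the unit disk, with exact gradients, for every momentum schedule.
\end{lemma}

\begin{theorem}\label{thm:trade}
Let $L=\infty$ and $0<R\le T/64$. If a schedule or momentum schedule has $\cR(0)\le R$, then
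\[
\cR(P)\ge\min\Bigl\{\frac T{16},\ \frac{\lambda(R)P}{2560}\Bigr\}\qquad\text{for all }P\ge0.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:key} with $h=\infty$ and $\eps_0=0$. Take $(a,\eps)=(64R/T,1/4)$ in the convex case and $(a,\eps)=(1,2\sqrt{R/T})$ in the strongly convex case. In both cases $a\eps^2=4R/T$ and $a\eps\le16/\lambda(R)$.

The environment with $\tau=0$ has no shift, so $\frac a2\sum_t\E\rho_t^2\le R$. Hence the expected number of steps with $\rho_t>\eps$ is at most $T/2$. For $\tau\le1/4$, the corresponding environment then has regret at least $\tau T/4$ and shift at most $640\tau T/\lambda(R)$. Choose $\tau=\min\{1/4,\ \lambda(R)P/(640T)\}$.
\end{proof}

There is no noise in this construction, so against a deterministic schedule the losses can be fixed in advance. Since also $\cR(P)\ge\cR(0)\ge cR^*(0)$, Theorem~\ref{thm:trade} and Corollary~\ref{cor:line} identify the best possible profiles for $L=\infty$. Up to constants, they are exactly
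\[
P\mapsto\min\{T,\ R+\lambda(R)P\},\qquad R\ge R^*(0).
\]
In the convex case, each of them belongs to a constant learning rate.

\begin{corollary}\label{cor:price}
For $L=\infty$, the optimal price of a schedule, with or without momentum, is $\Theta(T^{1/6})$ in the convex case and $\Theta((T/\log T)^{1/4})$ in the strongly convex case. The upper bounds hold for all $L$.
\end{corollary}

\begin{proof}
Regret never exceeds $6T$, so $\mathsf S_R$ has $\cR(P)\le C(R+\min\{T,\lambda(R)P\})$. We bound this minimum by a weighted geometric mean. In the convex case it is at most $(T/R)^{1/2}\sqrt{TP}$, and we take $R=T^{2/3}$. In the strongly convex case it is at most $(T/R)^{1/3}T^{1/3}P^{2/3}$, and we take $R=T^{1/4}(\log T)^{3/4}$.

Conversely, let a schedule have price $F$ and put $R=FR^*(0)$. If $R>T/64$ we are done. Otherwise Theorem~\ref{thm:trade} gives $\cR(P)\ge cT$ at $P=T/\lambda(R)$. At this point $R^*(P)$ is at most $\sqrt{2TR}$ in the convex case and at most $2T^{2/3}R^{1/3}$ in the strongly convex case. Thus $F\ge c(T/R)^{1/2}$ or $F\ge c(T/R)^{1/3}$, respectively. Substituting $R=FR^*(0)$ gives the claim.
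\end{proof}

\section{Smooth losses}\label{sec:smooth}

\subsection{Upper bound on the total regret}

We test for shift with an auxiliary sequence computed from the gradients that SGD has already observed. It is the ensemble construction of \citet{ZLZ}, run on surrogate losses as in \citet{vEK}, with $\mathsf S_R$ as the base method.

\begin{lemma}\label{lem:shadow}
One can compute $v_1=\theta_1$ and $v_t\in\Theta$ from $(\theta_s,g_s)_{s<t}$ so that, for all $t'\le T$ and all sequences $u$ in $\Theta$,
\[
\sum_{t\le t'}r_t(u_t)\le\sum_{t\le t'}r_t(v_t)+CR^*(P(u)).
\]
In particular, the first-order learner that plays $\theta_t=v_t$ has price at most $C$, for every $L$.
\end{lemma}

A schedule cannot move to $v_t$, but it can monitor $\sum_tr_t(v_t)$ and double its target when this sum is too large. Doubling on an observed statistic is a familiar tool for dynamic regret \citep{JRSS}. Here the threshold must exceed the apparent gain that changing curvature alone can create. We use
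\[
B(R)=\begin{cases}\sqrt{LTR}&\mu=0,\\ LR&\mu=1/2,\end{cases}\qquad C_1=64C_0+76.
\]

\begin{algorithm}[h]
\caption{Learning rate schedule for smooth losses and unknown shift.}\label{alg:two}
\begin{algorithmic}
\STATE \textbf{Initialization:} $R_0=(L^2T)^{1/10}\sqrt T$ if $\mu=0$, and $R_0=\log T$ if $\mu=1/2$
\FOR{epochs $j=0,1,2,\dots$}
\STATE Start $\mathsf S_{R_j}$ from the current iterate, where $R_j=2^jR_0$
\STATE End the epoch once the sum of $r_t(v_t)$ over its steps reaches $C_1B(R_j)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:smoothUB}
Let $L<\infty$. For all $P\ge0$, SGD with Algorithm~\ref{alg:two} satisfies
\[
\cR(P)\le\begin{cases}C(L^2T)^{1/10}\sqrt{T(1+P)}&\text{in the convex case},\\[2pt]
C\bigl(\log T+\kappa^{1/3}T^{1/3}P^{2/3}\bigr)&\text{in the strongly convex case}.\end{cases}
\]
\end{theorem}

\subsection{Lower bound on the total regret}

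Smoothness limits the sideways gradient in Lemma~\ref{lem:key} to a multiple of $\rho_t$, and the schedule influences $\rho_t$. We therefore choose the environment according to the scale of $\rho_t$ that the schedule visits most often. This choice costs a logarithm.

\begin{theorem}\label{thm:smoothLB}
For every $L\in[3,\infty]$, every schedule has price at least $cQ/\log(2Q)$, with $Q$ as in Theorem~\ref{thm:main}. Environments in three dimensions suffice.
\end{theorem}

\section{Arbitrary comparators}\label{sec:arb}

The lower bounds above use the fact that a schedule sees the losses only at its own iterates. If each $f_t$ were revealed, the shift $P(\theta^*)$ could be computed directly. Online optimization often asks for more, namely low regret against every comparator sequence. For that goal, the trade-off of Theorem~\ref{thm:trade} survives both full information and perfect conditioning.

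\begin{theorem}\label{thm:full}
Let $\Theta$ be the unit disk. Let nature adaptively choose losses $f_t(\theta)=\frac a2\|\theta\|^2+\ip{z_t}{\theta}$ with $\|z_t\|=1$, where $a\in(0,1]$ in the convex case and $a=1$ in the strongly convex case. Let $g_t=\nabla f_t(\theta_t)$, and allow $\eta_t\ge0$ to depend on all of $f_1,\dots,f_t$. Suppose that $R^*(0)\le R\le T/3072$ and that $\E\sum_t(f_t(\theta_t)-f_t(0))\le R$ against every such strategy. Then for every $P\ge0$ there are a strategy and comparators $u_t\in\Theta$ with $P(u)\le P$ such that
\[
\E\sum_{t=1}^T\bigl(f_t(\theta_t)-f_t(u_t)\bigr)\ge c\min\{T,\lambda(R)P\}-R.
\]
\end{theorem}

This covers line searches, and also rules that simulate an ensemble in order to choose the step size.

\section*{Conclusion}

A learning rate schedule is enough for minimax regret when the total shift is known, or when the losses are smooth and well conditioned. In the other classes studied here, every schedule pays a polynomial price, and we have determined its exponent. Avoiding that price requires changing the SGD update or averaging several runs.

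Several questions remain. The logarithmic gap for smooth losses is open. Our upper bounds assume bounded stochastic gradients, and our lower bounds for randomized schedules use an adaptive nature. We have not treated non-convex losses, per-coordinate rates or weight decay. It would be useful to know whether either of the last two removes the price.

\appendix

\section{Proofs for Lipschitz losses}

We write $H_\delta(x)=\frac12\|x\|^2-\frac12(\|x\|-\delta)_+^2$ for the Huber function. It is convex in $x$ and nondecreasing in $\delta$. Its gradient is the projection of $x$ onto the centered ball of radius $\delta$.

\subsection{Proof of Theorem~\ref{thm:alg}}

Multiplying all points by $\mu/G$ and all gradients by $1/G$ multiplies $r_t$ by $\mu/G^2$. So we may assume $\mu=G=1$ and that $\Theta$ has diameter at most $2$. Let $\delta_n=8/\sqrt n$.

\paragraph{Invariants.}
A boost requires $\delta_n<2$, that is, $n>16$. Hence $1\le n_t\le\min\{t,N+1\}$. A decay step gives $\|\theta_t-y_t\|\le\frac n{n+1}\delta_n\le\delta_{n+1}$, so $\|\theta_t-y_t\|\le\delta_{n_t}$ holds after each of the three cases. The gradient step has length at most $2/n_t\le\delta_{n_t}$. Therefore
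\[
\|\theta_{t+1}-y_t\|\le2\delta_{n_t}.
\]

\paragraph{The potential.}
Define
\[
\Psi(u;\theta,y,n)=\frac n4\Bigl[\|u-\theta\|^2+\|u-y\|^2-2\bigl(\|u-y\|-4\delta_n\bigr)_+^2\Bigr].
\]
Suppose $\|\theta-y\|\le2\delta_n$. The gradient in $u$ is $\frac n2[y-\theta+2\nabla H_{4\delta_n}(u-y)]$, whose norm is at most $5n\delta_n=40\sqrt n$. With $s=\|u-\theta\|/\delta_n$ and $k=\|u-y\|/\delta_n$, we have $|s-k|\le2$ and
\begin{equation}\label{eq:psi}
\frac\Psi{16}=s^2+k^2\quad\text{if }k\le4,\qquad
\frac\Psi{16}\ge(k-2)^2+k^2-2(k-4)^2=20+12(k-4)\quad\text{if }k>4.
\end{equation}
In particular $\Psi\ge0$. Thus $\Phi_t(u):=\Psi(u;\theta_{t+1},y_t,n_t)$ is nonnegative and Lipschitz with constant $40\sqrt{2N}\le57\sqrt N$.

\paragraph{Changing the rate.}
We claim that for $t\ge2$ and all $u$,
\begin{equation}\label{eq:claim}
\Psi(u;\theta_t,y_t,n_t)+\frac1{n_t}\le\Phi_{t-1}(u)+\frac12\|u-\theta_t\|^2+\log\frac{n_t}{n_{t-1}}+\frac1N.
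\end{equation}
Write $(\theta,y,n)=(\theta_t,y_{t-1},n_{t-1})$. In a hold step the potential is unchanged and $1/n_t\le1/N$, so the claim holds.

In a decay step, $1/n_t\le\log(n_t/n)$. Split the potential as
\[
\Psi=\frac n4\|u-\theta\|^2+\frac n2H_{4\delta_n}(u-y)-\frac n4\bigl(\|u-y\|-4\delta_n\bigr)_+^2.
\]
The first term grows by $\frac14\|u-\theta\|^2$. By convexity and monotonicity,
\[
(n+1)H_{4\delta_{n+1}}(u-y_t)\le nH_{4\delta_n}(u-y)+H_{4\delta_n}(u-\theta),
\]
so the second term grows by at most $\frac14\|u-\theta\|^2$. Finally,
\[
\|y_t-y\|\le\frac{\delta_n}{n+1}\le2(\delta_n-\delta_{n+1}).
\]
Hence $\|u-y_t\|-4\delta_{n+1}\ge\|u-y\|-4\delta_n$, and the third term, taken with its minus sign, does not grow.

In a boost step, $s+k>1$ and the new potential equals $16H_8(s)$. If $k\le4$, then by \eqref{eq:psi} the potential drops by at least $8(s^2+k^2)\ge4(s+k)^2>4$. If $k>4$, then $H_8(s)\le H_8(k+2)\le18+8(k-4)$, so it drops by at least $32$. Since $1/n_t+\log4<4$, this proves \eqref{eq:claim}.

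\paragraph{Summation.}
Projection onto $\Theta$ does not increase distances to points of $\Theta$. With $\eta_t=2/n_t$, this gives
\[
\ip{g_t}{\theta_t-u}\le\frac{n_t}4\bigl(\|u-\theta_t\|^2-\|u-\theta_{t+1}\|^2\bigr)+\frac1{n_t}
=\Psi(u;\theta_t,y_t,n_t)-\Phi_t(u)+\frac1{n_t}.
\]
Since $\Psi(u;\theta_1,y_1,1)\le\frac12\|u-\theta_1\|^2$, we get $r_1(u_1)\le1-\Phi_1(u_1)$. For $t\ge2$, \eqref{eq:claim} and the Lipschitz bound give
\[
r_t(u_t)\le\Phi_{t-1}(u_{t-1})-\Phi_t(u_t)+57\sqrt N\|u_t-u_{t-1}\|+\log\frac{n_t}{n_{t-1}}+\frac1N.
\]
Sum over $t$, and use $\Phi_T\ge0$ and $n_T\le T$. \qed

\subsection{Proof of Proposition~\ref{prop:mono}}

On $\Theta=[-1,1]$, let $f_t(\theta)=\frac14(\theta-\theta_t^*)^2+|\theta-\theta_t^*|$, with exact subgradients of magnitude between $1$ and $2$. Put $R=\cR(P)$ and $m=\lfloor T/2\rfloor\ge T/3$. If $\theta_t^*=0$ throughout, then $|\theta_t|+|\theta_{t+1}|\ge\min\{\eta_t,1\}$. Summing over $t\le m$ gives $\E\min\{\eta_m,1\}\le6R/T$.

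We may assume $\bar\eta:=12R/T\le1/8$, since otherwise $R\ge cT$. Then $\eta_m\le\bar\eta$ with probability at least $1/2$. Now change the environment after step $m$. Split the remaining steps into blocks of length $\ell=\lfloor1/(8\bar\eta)\rfloor$. At the start of each of the first $\lfloor P\rfloor$ blocks, place the optimum at whichever of $\pm1/2$ is farther from the iterate. The shift is at most $P$. If $\eta_m\le\bar\eta$, the iterate moves at most $1/4$ in each block, so each step of these blocks has regret at least $1/4$. Thus $R\ge\frac18\min\{T/2,\ell\lfloor P\rfloor\}\ge c\min\{T,TP/R\}$, which implies the claim. \qed

\subsection{Proof of Lemma~\ref{lem:key}}

\paragraph{The trajectory.}
Let $\|\theta_1\|=1/2$. Nature keeps a center $o_t$, starting at $o_1=0$. Put $x_t=\theta_t-o_t$, $\rho_t=\|x_t\|$ and $b_t=b(\rho_t)$. Nature also keeps a unit vector $e_t\perp x_t$, and we let $e_t'$ be a unit vector orthogonal to both. With independent uniform signs $\sigma_t$, the gradients are
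\[
\bar g_t=ax_t+b_te_t,\qquad g_t=\bar g_t+\sigma_t\sqrt{1-b_t^2}\;e_t'.
\]
The reported sample loss is always $4$. If $\|\theta_{t+1}-o_t\|<\eps_0$, the center moves directly away from $\theta_{t+1}$ until their distance is $\eps_0$. Otherwise it stays. Then $e_{t+1}$ is a unit vector orthogonal to $x_{t+1}$ that is closest to $e_t$. None of these rules involves $\eps$ or $\tau$.

The vector $g_t-ax_t$ has norm one and is orthogonal to $x_t$. So $\tilde\rho_t=\|x_t-\eta_tg_t\|$ is positive, and the angle $\phi_t$ between $x_t$ and $x_t-\eta_tg_t$ satisfies
\[
\tilde\rho_t\cos\phi_t=(1-a\eta_t)\rho_t,\qquad\tilde\rho_t\sin\phi_t=\eta_t.
\]
Eliminating $\eta_t$ gives $1/\tilde\rho_t=\cos\phi_t/\rho_t+a\sin\phi_t$. With $s_t=\sin\phi_t/\rho_t-a\cos\phi_t$, we obtain the identity
\begin{equation}\label{eq:id}
\tilde\rho_t^{-2}+s_t^2=\rho_t^{-2}+a^2.
\end{equation}

We check by induction that the center moves at most $a^2\eps_0^3/2$ per step, so that $\|o_t\|\le P_0\le1/2$. If the projection changes the point, then $\|\theta_{t+1}\|=1$, so $\|\theta_{t+1}-o_t\|\ge1/2$ and the center stays. Otherwise, \eqref{eq:id} and $\rho_t\ge\eps_0$ give
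\[
\|\theta_{t+1}-o_t\|=\tilde\rho_t\ge\eps_0(1+a^2\eps_0^2)^{-1/2}\ge\eps_0-a^2\eps_0^3/2,
\]
as required. This also shows that at every step,
\begin{equation}\label{eq:star}
\rho_{t+1}\ge1/2,\qquad\text{or}\qquad x_{t+1}=\alpha(x_t-\eta_tg_t)\text{ for some }\alpha\ge1.
\end{equation}

\paragraph{Slow rotation.}
Let $w_t=\max\{4,\rho_t^{-2}\}$. Let $I$ be the set of steps $t<T$ with $\rho_t<2\eps$ and $\rho_{t+1}<2\eps$. Since $2\eps\le1/2$, \eqref{eq:id} and \eqref{eq:star} give
\[
w_{t+1}\le w_t+a^2-s_t^2\,\ind\{t\in I\}.
\]
As $w_1=4\le w_T$, it follows that
\begin{equation}\label{eq:w}
w_t\le4+a^2T,\qquad\sum_{t<T}|w_{t+1}-w_t|\le2a^2T,\qquad\sum_{t\in I}s_t^2\le a^2T.
\end{equation}
The first inequality gives the stated lower bound on $\rho_t$.

For $t\in I$ we have $|\ip{e_t}{x_{t+1}}|/\rho_{t+1}=b_t\sin\phi_t$. Therefore
\begin{equation}\label{eq:turn}
\|e_{t+1}-e_t\|^2=2-2\sqrt{1-b_t^2\sin^2\phi_t}\le2b_t^2\sin^2\phi_t.
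\end{equation}
Moreover $b_t\le2b(\eps)$ and $\sin\phi_t\le2\eps(|s_t|+a)$ for these steps. By Cauchy--Schwarz and \eqref{eq:w},
\begin{equation}\label{eq:rot}
\sum_{t\in I}\|e_{t+1}-e_t\|\le8\sqrt2\,b(\eps)a\eps T.
\end{equation}

\paragraph{The optima.}
Define
\[
\psi(w)=b(w^{-1/2})\min\Bigl\{1,\frac{(4\eps^2w-1)_+}3\Bigr\},\qquad\zeta_t=\tau\psi(w_t),\qquad\theta_t^*=o_t-\zeta_te_t.
\]
Then $\psi(w_t)\le b_t$, with equality if $\rho_t\le\eps$, and $\psi(w_t)=0$ if $\rho_t\ge2\eps$. Also $\psi\le2b(\eps)$, so $\zeta_t\le1/2$ and $\theta_t^*\in\Theta$.

For $w\ge1/(4\eps^2)$, the first factor of $\psi$ is at most $2b(\eps)$ and has slope at most $4\eps^2b(\eps)$ in absolute value. The second factor has slope at most $4\eps^2/3$. So $\psi$ is $7\eps^2b(\eps)$-Lipschitz. We have
\[
\|\zeta_{t+1}e_{t+1}-\zeta_te_t\|\le|\zeta_{t+1}-\zeta_t|+\min\{\zeta_t,\zeta_{t+1}\}\|e_{t+1}-e_t\|,
\]
and the minimum vanishes for $t\notin I$. By \eqref{eq:w} and \eqref{eq:rot},
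\[
P(\theta^*)\le P_0+\tau b(\eps)a\eps T\bigl(14a\eps+16\sqrt2\,b(\eps)\bigr).
\]
Since $h\ge a$, we have $a\eps\le b(\eps)$, and \eqref{eq:keyP} follows.

\paragraph{The losses.}
Put
\[
p_t=\bar g_t-\frac a2(\theta_t-\theta_t^*)=\frac a2x_t+\Bigl(b_t-\frac a2\zeta_t\Bigr)e_t,\qquad q_t=\ip{p_t}{\theta_t-\theta_t^*}.
\]
Because $a\zeta_t\le b_t$, we have $q_t\ge a\rho_t^2/2>0$ and $\|p_t\|^2\le a^2\rho_t^2/4+b_t^2$. Let
\[
f_t(\theta)=\frac a4\|\theta-\theta_t^*\|^2+q_tH_1\Bigl(\frac{\ip{p_t}{\theta-\theta_t^*}}{q_t}\Bigr)+k_t,
\]
with the constant $k_t$ chosen so that $f_t(\theta_t)=4$. This function is determined before $\sigma_t$ is drawn. It is $(a/2)$-strongly convex, its minimizer is $\theta_t^*$, and $\nabla f_t(\theta_t)=\bar g_t$. The sample loss $f_t(\theta)+\ip{g_t-\bar g_t}{\theta-\theta_t}$ therefore produces exactly the observations prescribed above, for every $\eps$ and $\tau$.

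Since $\rho_t\le3/2$, we have $\|g_t\|\le2$ and $\|\nabla f_t\|\le a+\|p_t\|\le3$ on $\Theta$. Since $b_t\le h\rho_t$, the smoothness constant is at most $a/2+\|p_t\|^2/q_t\le a+2h^2/a$. Finally,
\[
f_t(\theta_t)-f_t(\theta_t^*)=\tfrac12\ip{\bar g_t}{\theta_t-\theta_t^*}=\tfrac12(a\rho_t^2+b_t\zeta_t),
\]
which gives \eqref{eq:keyR}.

\paragraph{The plane, with momentum.}
Let $h=\infty$ and $\eps_0=0$, so that $b_t=1$ and $o_t=0$. Work in the unit disk, let $J$ be the rotation by $\pi/2$, and take $e_t=-J\theta_t/\rho_t$. Then $g_t=g(\theta_t)$, where $g(\theta)=a\theta-J\theta/\|\theta\|$. The convex cone generated by $\theta$ and $-g(\theta)$ is
\[
\mathcal C(\theta)=\Bigl\{v:\ \ip v{J\theta}\ge0,\quad\frac{\ip v\theta}{\|\theta\|}+a\ip v{J\theta}\ge0\Bigr\}.
\]
Let $\theta\ne0$ lie in the disk, and let $v\in\mathcal C(\theta)$. The ray $\theta+\eta v$, $\eta\ge0$, avoids the origin. Along this ray $\ip v{J\theta}$ is constant. The quantity $\ip v\theta/\|\theta\|$ is nondecreasing along it, because it is the derivative of the norm. So $v\in\mathcal C(\theta+\eta v)$. If $\theta+\eta v$ lies outside the disk, that derivative is positive there, and both defining inequalities still hold after radial projection.

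By induction, $-m_t\in\mathcal C(\theta_t)$ for all $t$. Hence, for some $\alpha_1,\alpha_2\ge0$,
\[
\theta_t-\eta_tm_t=(1+\alpha_1)\theta_t-\alpha_2g_t=(1+\alpha_1)(\theta_t-\eta_t'g_t),\qquad\eta_t'=\frac{\alpha_2}{1+\alpha_1}.
\]
Thus \eqref{eq:id} and \eqref{eq:star} hold with $\eta_t'$ in place of $\eta_t$. For $t\in I$ we have $\cos\phi_t/\rho_t+a\sin\phi_t\ge1/\rho_{t+1}>2$, so $\cos\phi_t>0$. Since $\|e_{t+1}-e_t\|^2=2-2\cos\phi_t$, inequality \eqref{eq:turn} holds as well. The rest of the proof is unchanged. \qed

\section{Proofs for smooth losses}

\subsection{Proof of Lemma~\ref{lem:shadow}}

The function $-r_t$ is $\mu$-strongly convex. Its gradient at $u\in\Theta$ is $g_t+\mu(u-\theta_t)$, which has norm at most $4$. Let $A_i=2^iR^*(0)$, where $i$ runs from $0$ to the first index with $A_i\ge R^*(2T)$. For each $i$, run projected gradient descent from $\theta_1$ on the losses $-r_t$ with the schedule $\mathsf S_{A_i}$, and call its iterates $v_{t,i}$. By Corollary~\ref{cor:line},
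\[
\sum_{t\le t'}\bigl(r_t(u_t)-r_t(v_{t,i})\bigr)\le C_0\bigl(A_i+\lambda(A_i)P(u)\bigr).
\]
Let $v_t$ be the average of the $v_{t,i}$ with weights proportional to $2^{-i}\exp(\alpha\sum_{s<t}r_s(v_{s,i}))$.

We use two standard bounds for exponential weights \citep[Chapters 2 and 3]{CBL}. On every prefix, the regret to an expert with prior weight $\pi$ is at most $\log(1/\pi)/\alpha$ for $\alpha$-exp-concave losses. It is at most $\log(1/\pi)/\alpha+\alpha TW^2/8$ for convex losses with values in an interval of length $W$.

If $\mu=1/2$, then $-r_t$ is $\frac1{32}$-exp-concave on $\Theta$, and we take $\alpha=1/32$. If $\mu=0$, then $W=12$, and we take $\alpha=T^{-1/2}$. In both cases the regret to run $i$ is at most $C(i+1)R^*(0)\le CA_i$. Choose the first $i$ with $A_i\ge R^*(P(u))$ and apply \eqref{eq:tangent}. The last claim follows from $r_t(\theta_t)=0$ and \eqref{eq:sur}. \qed

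\subsection{Proof of Theorem~\ref{thm:smoothUB}}

Fix an environment with shift at most $P$. Let $I_j$ be the set of steps in epoch $j$. The event $\{t\in I_j\}$ belongs to $\cF_t$. The sequence $v_t$ runs across all epochs without restarting.

\paragraph{Large targets are rarely doubled.}
Suppose $R_j\ge R^*(P)$, and condition on the history at the start of epoch $j$. We show that the epoch reaches its threshold with probability at most $1/4$.

Smoothness gives $\|\bar g_t\|^2\le2L(f_t(\theta_t)-f_t(\theta_t^*))$. By \eqref{eq:sur}, Corollary~\ref{cor:line} and \eqref{eq:tangent}, we get $\E\sum_{t\in I_j}\|\bar g_t\|^2\le4C_0LR_j$. So this sum is at most $32C_0LR_j$ with probability at least $7/8$.

Let $\Delta_t=\theta_t-v_t$, and for $\nu>0$ put $X_t=\ip{g_t-\bar g_t}{\Delta_t}-\nu\|\Delta_t\|^2$. Then
\[
r_t(v_t)\le\frac{\|\bar g_t\|^2}{4\nu}+X_t+\Bigl(2\nu-\frac\mu2\Bigr)\|\Delta_t\|^2.
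\]
Since $|\ip{g_t}{\Delta_t}|\le3\|\Delta_t\|$, Hoeffding's lemma gives $\E[e^{2\nu X_t/9}\mid\cF_t]\le1$. By the maximal inequality for nonnegative supermartingales, with probability at least $7/8$ all partial sums of $X_t$ in the epoch are at most $9\log8/(2\nu)$.

On both events, every partial sum of $r_t(v_t)$ in the epoch is at most
\[
\frac{8C_0LR_j}\nu+\frac{9\log8}{2\nu}+4T\Bigl(2\nu-\frac\mu2\Bigr)_+.
\]
Take $\nu=\sqrt{LR_j/T}$ if $\mu=0$, and $\nu=1/8$ if $\mu=1/2$. Since $LR_j\ge1$, the bound is less than $C_1B(R_j)$, as claimed.

From the first target that is at least $R^*(P)$ onward, each further doubling thus has conditional probability at most $1/4$. Hence
\begin{equation}\label{eq:epochs}
\E\sum_jR_j\ind\{I_j\ne\emptyset\}\le C\bigl(R_0+R^*(P)\bigr).
\end{equation}

\paragraph{Summing over epochs.}
Let $M=\sup_{R\ge R_0}\min\{B(R),\lambda(R)P\}$, and let $k$ be the first index with $B(R_k)\ge\lambda(R_k)P$. Then $\lambda(R_k)P\le M$, and $B(R_{k-1})\le M$ if $k\ge1$. The numbers $B(R_j)\ge1$ increase geometrically, and the numbers $\lambda(R_j)$ decrease geometrically.

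The epochs before $k$ form a prefix of the run. Each overshoots its threshold by at most $6$, because $r_t\le6$ on $\Theta$. Lemma~\ref{lem:shadow} gives
\[
\sum_{j<k}\sum_{t\in I_j}r_t(\theta_t^*)\le CR^*(P)+\sum_{j<k}\bigl(C_1B(R_j)+6\bigr)\le C\bigl(R^*(P)+M\bigr).
\]
For the remaining epochs, Corollary~\ref{cor:line} gives
\[
\sum_{j\ge k}\sum_{t\in I_j}r_t(\theta_t^*)\le C_0\sum_jR_j\ind\{I_j\ne\emptyset\}+CM.
\]
With \eqref{eq:sur} and \eqref{eq:epochs}, we obtain $\cR(P)\le C(R_0+R^*(P)+M)$.

In the strongly convex case, $M\le\sup_RB(R)^{1/3}(\lambda(R)P)^{2/3}=L^{1/3}T^{1/3}P^{2/3}$. In the convex case,
\[
M\le\sup_{R\ge R_0}\sqrt{B(R)\lambda(R)P}=(LT/R_0)^{1/4}\sqrt{TP}=(L^2T)^{1/10}\sqrt{TP}.
\]
Substituting the value of $R_0$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:smoothLB}}

Let the schedule have price $F$. We may assume $1\le F\le Q/40$, so $Q\ge40$. The environments of Lemma~\ref{lem:key} are $L$-smooth whenever $h^2\le aL/3$.

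We use one pigeonhole argument in both cases. Suppose that $\rho_t\ge\eps_-$ always, and that at least $T/2$ steps have $\rho_t\le\eps_+$ in expectation. Then for some $\eps\in[\eps_-,\eps_+]$,
\begin{equation}\label{eq:shell}
\E\,\#\{t:\eps/2<\rho_t\le\eps\}\ge\frac T{2K},\qquad K=1+\log_2\frac{\eps_+}{\eps_-}.
\end{equation}
If also $h\eps\le1$, then \eqref{eq:keyR} gives regret at least $\tau h^2\eps^2T/(16K)$. In both cases below, $K\le C\log(2F)\le C\log(2Q)$.

\paragraph{Convex case.}
Take $a=64F/\sqrt T\le1$, $\eps_0=0$ and $h=\min\{1,\sqrt{aL/3}\}$, so that $h\ge\sqrt a\ge a$. Then $\rho_t\ge\eps_-:=1/(65F)$. The environment with $\tau=0$ has no shift, so $\frac a2\sum_t\E\rho_t^2\le F\sqrt T$. Hence \eqref{eq:shell} applies with $\eps_+=1/4$.

Choose $\tau=1/(4h\eps)$. This is at most $1/a$, because $F\le T^{1/6}/40$ implies $\sqrt a\le4\eps_-$. The shift is at most $P=10ha\eps^2T$, and $P\ge10a^2\eps_-^2T\ge1$. The definition of price gives
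\[
\frac{h\eps T}{64K}\le F\sqrt{2TP}=F\sqrt{20ha}\;\eps T.
\]
Therefore
\[
FK\ge c\sqrt{h/a}=c\min\{a^{-1/2},\ (L/(3a))^{1/4}\}.
\]
Since $a\le2Q/\sqrt T$, $Q^3\le\sqrt T$ and $Q^5\le L\sqrt T$, the right side is at least $cQ$.

\paragraph{Strongly convex case.}
Take $a=1$, $\eps_0=\sqrt{(\log T)/T}$ and $h=\sqrt{Q^3/6}$. Then $1\le h^2\le L/3$ and $\eps_0\le Q^{-2}$. Since $T\ge40^4$, we also have $P_0\le1/2$.

The environment with $\tau=0$ has shift at most $P_0$, and $R^*(P_0)\le2\log T$. So $\sum_t\E\rho_t^2\le4F\log T$, and \eqref{eq:shell} applies with $\eps_-=\eps_0$ and $\eps_+=\sqrt{8F}\,\eps_0$. As $\eps_+^2\le Q^{-3}/5$, we have $h\eps_+\le1/4$, and we may take $\tau=1$.

The shift is then at most $P=41h^2\eps^3T$, and $R^*(P)\le13h^{4/3}\eps^2T$. The regret is at least $h^2\eps^2T/(16K)$. Hence $FK\ge h^{2/3}/208\ge cQ$. \qed

\section{Proof of Theorem~\ref{thm:full}}

Take $(a,\eps)=(192R/T,1/4)$ in the convex case and $(a,\eps)=(1,\sqrt{12R/T})$ in the strongly convex case. Let $\varrho=1/(32a\eps)$. In both cases,
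\[
a\eps^2=\frac{12R}T,\qquad\varrho\ge\max\Bigl\{\frac12,\ c\lambda(R)\Bigr\},\qquad\frac1{8a}\le R.
\]
Let $S_0,S_1,\dots$ advance around the centered circle of radius $\varrho$ by unit chords $d_k=S_k-S_{k-1}$. Then $\ip{S_k}{d_k}=1/2$ and $\|d_{k+1}-d_k\|=1/\varrho$.

Nature alternates between two phases and is initially active. At the start of step $t$, it turns idle if $\|\theta_t\|>2\eps$, turns active if $\|\theta_t\|\le\eps$, and otherwise keeps its phase. Let $k(t)$ be one plus the number of active steps before $t$. In an active step, $z_t=d_{k(t)}$. In an idle step, $z_t$ is a unit vector orthogonal to $\theta_t$ with $\ip{z_t}{d_{k(t)}}\ge0$.

Consider an active phase $[t_1,t_2]$. The projection has no effect between its steps, so summation by parts gives
\[
\sum_{t=t_1}^{t_2}\ip{z_t}{\theta_t}=\ip{S_{k(t_2)}}{\theta_{t_2}}-\ip{S_{k(t_1)-1}}{\theta_{t_1}}+\sum_{t=t_1}^{t_2-1}\eta_t\ip{S_{k(t)}}{a\theta_t+z_t}.
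\]
Each inner product in the last sum is at least $1/2-2a\varrho\eps>0$. So the total loss of the phase is at least $-4\varrho\eps=-1/(8a)$, whatever the rates are.

An idle step has loss at least $a\eps^2/2$. By \eqref{eq:id}, it raises $\|\theta_t\|^{-2}$ by at most $a^2$. (If the new point is projected, its norm is one and this quantity does not rise.) A completed idle phase therefore lasts at least $3/(4a^2\eps^2)$ steps. With $T_0$ idle steps in total, there are at most $1+\frac43a^2\eps^2T_0$ active phases. Hence
\[
\sum_tf_t(\theta_t)\ge\frac{a\eps^2}2T_0-\frac1{8a}\Bigl(1+\frac43a^2\eps^2T_0\Bigr)\ge\frac{4R}T\,T_0-R.
\]
Since $f_t(0)=0$, the hypothesis gives $\E T_0\le T/2$.

Let $u_t=-\tau d_{k(t)}$ with $\tau=\min\{1/2,\varrho P/T\}$. Then $P(u)\le\tau T/\varrho\le P$, and $f_t(u_t)\le\tau/4-\tau\ind\{t\text{ is active}\}$. So $\E\sum_tf_t(u_t)\le-\tau T/4$, while the learner's total loss is at least $-R$. The expected regret is at least $\min\{T/8,\varrho P/4\}-R$. \qed

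\section{Auxiliary lemma}

For completeness, we give the standard testing argument for the minimax rates within our class of environments. See \citet{BGZ} and \citet{BW19} for bounds of this type.

\begin{lemma}\label{lem:minimax}
Every learner has $\cR(P)\ge cR^*(P)$ for $0\le P\le2T$.
\end{lemma}

\begin{proof}
On $\Theta=[-1,1]$, use the sample loss $\frac a2\theta^2-z\theta$, where $z\in\{-1,1\}$ has mean $m$ and $|m|\le a\le1$. The optimum is $m/a$, and the regret of one step is $(a\theta-m)^2/(2a)$.

Let $\delta=1/(4\sqrt n)$, and draw $m=\pm\delta$ uniformly and afresh every $n$ steps. By Pinsker's inequality, at each step $\theta_t$ fails to have the sign of $m$ with probability at least $1/4$. So the expected regret is at least $T\delta^2/(8a)$. The shift is at most $(2\delta/a)(\lceil T/n\rceil-1)$.

In the convex case, take $a=\delta$ and $n=\min\{T,\lceil2T/P\rceil\}$, with $n=T$ if $P=0$. This gives $c\sqrt{T(1+P)}$. In the strongly convex case with $P>0$, take $a=1$ and $n=\lceil(T/P)^{2/3}\rceil$. This gives $cT^{1/3}P^{2/3}$.

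For the term $\log T$, take $a=1$ and draw $m$ once, uniformly from $[-1,1]$. The Bayes squared error for $m$ after $t-1$ samples is $2/(3(t+1))$, so the regret is at least $\sum_{t\le T}1/(3(t+1))\ge c\log T$.
\end{proof}

\end{document}
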